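# Learning Conformal Weights for Non-Exchangeable Panel Data: Minimax Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal prediction on a panel is accurate when its weights fall on peers that are nearly exchangeable with the target. These peers cannot be identified, and the existing guarantee for learned weights assumes that observed features reveal them. We show that this assumption can be dropped. Suppose that an unknown set of $m$ out of $N$ peers has average mismatch $\Delta$ with the target, and that target outcomes are revealed at rate $\pi$ with selection bias $\Gamma$. The other peers and the dynamics are arbitrary. We construct weights, fixed before each round, whose past-conditional coverage error averaged over $T$ rounds is at most a constant times
$$\Delta+\Gamma+\frac1{\sqrt m}+\sqrt{\frac{\log(eN/m)}{\pi T}},$$
at all levels simultaneously. All four terms are necessary when $N\ge2m$. We also find a computational barrier. On a class of panels where our weights are miscalibrated on $O(\log T)$ rounds, a polynomial-time variant is miscalibrated on $O(\sqrt T\log^3T)$ rounds, and the exponent $1/2$ cannot be lowered in polynomial time under the planted clique conjecture.

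## 1 Introduction

When the law of a series can change at every round, its own history says little about its next outcome. A panel offers a remedy: related units face the same shocks, and their outcomes may be observed first. The difficulty is to decide which units are related to the target.

Tu and Giesecke (2026) formulate this problem with intermittent target feedback. Their method, W-TQA, weights peers by feature similarity and adapts its level. They bound its miscoverage given the past by the adapted level plus the mismatch of the weights in use. They prove that this mismatch is not identifiable, and they control it by assuming that similar features imply similar score laws. Target feedback yields a long-run average guarantee, but it never corrects the weights. Their analysis leaves open whether feedback can replace the similarity assumption, and how much feedback would be needed.

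We propose *Placebo Weight Learning* (PWL), which issues an ordinary weighted conformal set and learns the weights in three stages. The *placebo stage* treats peers as targets and learns to forecast their scores. The *target stage* uses the revealed outcomes to combine these forecasts. The *weight stage* converts the combined forecast into weights for the next round.

Three difficulties shape the design. First, choosing among subsets of $m$ peers costs about $m\log(eN/m)$ nats, far more than scarce feedback supplies. The placebo stage divides this cost among the $m$ peers themselves. Second, we assume no independence, so we work only with pairwise swaps and randomly held-out peers. Third, conformal weights must be chosen before the current scores are seen, whereas good forecasts use those scores.

We make three contributions.

**Oracle inequality.** For every panel law and feedback mechanism, PWL competes with every subset of peers (Theorem 5.1). If a sufficiently large subset is exchangeable with the target and feedback is missing completely at random (MCAR), the conditional coverage is off by more than $\varepsilon$ on only $O(\log(eN/m)/(\pi\varepsilon^2))$ rounds in expectation.

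**Minimax rate.** We prove matching lower bounds, for the coverage of every weighted conformal procedure and for the agreement of every procedure with the oracle (Theorem 5.2).

**Computation.** PWL takes exponential time. A polynomial-time variant keeps the optimal rate for exchangeable subsets under scarce MCAR feedback (Theorem 5.3). Under the planted clique conjecture, no polynomial-time procedure matches PWL when feedback is plentiful (Theorem 5.4).

## 2 Related Work

**Online conformal prediction.** Adaptive conformal inference controls long-run average coverage (Gibbs and Candès, 2021). Minimax rates for coverage given the past are known for a single series under restricted drift (Liang et al., 2026), and for i.i.d. data under a long-run constraint (Gui et al., 2026). We take the criterion of disagreement with an oracle from the latter paper. Here the drift is unrestricted.

**Weighted and panel conformal prediction.** Barber et al. (2023) introduce the swap bound for fixed weights. Lin et al. (2022) and Liu and Xu (2026) treat panels under exchangeability across units. Liu et al. (2024) learn weights on several data sources in a batch setting. The closest work is Tu and Giesecke (2026), whose model we use. Our lower bounds apply to W-TQA, and our upper bound needs neither features nor their similarity assumption.

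**Collaborative learning and aggregation.** Christiano (2016) studies prediction with expert advice when an unknown subset of users is honest, using the specialists of Freund et al. (1997). The idea of sharing the description length of a subset among its members appears there. His algorithm is polynomial in the number of experts, which in our problem is exponential. Charikar et al. (2017) use a few trusted observations to resolve the ambiguity left by untrusted data. Placebo units come from synthetic control (Abadie et al., 2010).

Our betting step is a form of defensive forecasting (Vovk, 2007), and Zou (2026) uses a related weighted median for hypothesis selection. The weight stage is a multiplicative update against a distinguishing test, as in Hardt and Rothblum (2010). Generic convex aggregation from $n$ labels has squared-loss rate about $\sqrt{\log N/n}$ for large $N$ (Tsybakov, 2003), which suggests only a fourth-root rate here. Our use of planted clique follows Berthet and Rigollet (2013).

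## 3 Problem Formulation

**Observations arriving at round $t$.** Units $1,\dots,N$ are peers and unit $N+1$ is the target. A fixed score function gives $s_{k,t}=\hat s(X_{k,t},Y_{k,t})$, and we write $y_t=s_{N+1,t}$. The procedure sees the peer data and the target covariate, and issues a set $C_t$. The target response is then revealed if $R_t=1$ and lost if $R_t=0$. We take the peer scores within a round to be distinct; ties can be broken by independent uniform marks.

**Filtration.** Let $\mathcal F_t$ be generated by everything observed through the end of round $t$, including the procedure's random draws. Draws made in round $t$ are independent of $\mathcal F_{t-1}$, the round-$t$ data and $R_t$, jointly.

**Mismatch and selection bias.** Let $P_t$ be the law of $(s_{1,t},\dots,s_{N+1,t})$ given $\mathcal F_{t-1}$. Let $d_{k,t}$ be the total variation distance between $P_t$ and its image under exchanging coordinates $k$ and $N+1$. A *cohort* is a nonempty set $S\subseteq[N]$. For a cohort, put
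$$m=|S|,\qquad L=\log(eN/m),\qquad \Delta_t(S)=\frac1m\sum_{k\in S}d_{k,t}.$$
For $\pi\in(0,1]$, put
$$p_t=\mathbb P(R_t=1\mid\mathcal F_{t-1},s_{1,t},\dots,s_{N+1,t}),\qquad \Gamma_t=\mathbb E|p_t/\pi-1|.$$
MCAR feedback at rate $\pi$ has $\Gamma_t=0$.

**Weighted procedures.** We identify distributions with their distribution functions. For a probability vector $w$, let $F_{w,t}=\sum_{k\le N}w_k\delta_{s_{k,t}}$. A *weighted procedure* chooses $\mathcal F_{t-1}$-measurable $w^{(t)}$ and $\beta_t\in\mathbb R$, and issues
$$C_t=\{z:\hat s(X_{N+1,t},z)\le\hat q_t\},\qquad \hat q_t=\inf\{u:F_{w^{(t)},t}(u)\ge\beta_t\}.\tag{1}$$
A sentinel weight at $+\infty$ can be absorbed into $\beta_t$, so this class contains W-TQA. The *oracle* for $S$ uses uniform weights on $S$ and $\beta_t=1-\alpha$.

**Coverage goal.** Let $\ell_t$ and $\ell_t^S$ be the miscoverage indicators of the procedure and the oracle. Define
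$$\mathrm{cov}_t=\big|\mathbb P(\ell_t=1\mid\mathcal F_{t-1})-\alpha\big|,\qquad \mathrm{dis}_t(S)=\mathbb P(\ell_t\ne\ell_t^S\mid\mathcal F_{t-1}).$$
Errors in $\mathrm{cov}_t$ cannot cancel across rounds. The second criterion rules out uninformative sets, such as a random choice between $\varnothing$ and $\mathbb R$.

## 4 The PWL Algorithm

PWL issues (1) with $\beta_t=1-\alpha$, so its threshold is always a peer score. Its inputs are a tolerance $\varepsilon\in(0,1]$ and a positive probability vector $\omega$ on the peers, uniform by default. Put $\eta=\varepsilon/24$.

**Roles.** After each round, every peer is assigned independently and uniformly to a reference set $A_t$, a placebo set $B_t$ or a held-out set $H_t$. Let $V_t=\{0\}\cup\{s_{k,t}:k\in A_t\}$.

**The betting step.** Write $\|F-F'\|=\sup_u|F(u)-F'(u)|$ and $\varphi(F)=\int\varphi\,dF$. A *test* is a finite sum $\varphi=\sum_uc_u\mathbf 1\{\cdot\le u\}$ with $|\varphi|_1:=\sum_u|c_u|\le1$. Thus
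$$|\varphi(F)-\varphi(F')|\le|\varphi|_1\|F-F'\|.$$

Suppose each awake expert $h$ has wealth $\lambda_h>0$ and a forecast distribution $g_h$ on $V_t$. The step $\mathrm{Bet}(\rho)$ computes, by a fixed rule, a saddle point of
$$\min_F\ \max_{(\varphi_h)}\ \sum_{h\text{ awake}}\lambda_h\big\{\varphi_h(F)-\varphi_h(g_h)-\rho|\varphi_h|_1\big\}.\tag{2}$$
Here $F$ ranges over distributions on $V_t$, and each $\varphi_h$ over tests with jumps in $V_t\setminus\{\max V_t\}$. This is a linear program, and its output is $F$. If an outcome $z$ is supplied, each awake wealth is multiplied by
$$1+\eta\{\varphi_h(F)-\varphi_h(z)\}.$$

**Algorithm 1 (PWL).** Give each nonempty $U\subseteq[N]$ placebo wealth $2^{-|U|}\binom N{|U|}^{-1}$. Give each peer $j$ target wealth $\omega_j$. Let $w^{(1)}$ be uniform. At round $t$:

1. Issue (1), then draw the roles.
2. *Placebo stage.* Expert $U$ forecasts the empirical law of the scores in $U\cap A_t$, or $\delta_0$ if there are none. For each $j\in B_t$ in increasing order, run $\mathrm{Bet}(3\eta)$ with the experts $U\ni j$ awake and outcome $s_{j,t}$. Call the output $F_{j,t}$.
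3. *Target stage.* Run $\mathrm{Bet}(6\eta)$ with the experts $j\in B_t$ awake and forecasting $F_{j,t}$. Supply the outcome $y_t$ only if $R_t=1$. Call the output $\tilde F_t$.
4. *Weight stage.* Write $F=F_{w^{(t)},t}$. If $\|F-\tilde F_t\|>12\eta$, choose $\varphi=\pm\mathbf 1\{\cdot\le u\}$ with $\varphi(F)-\varphi(\tilde F_t)=\|F-\tilde F_t\|$. Otherwise take $\varphi=0$. Set
$$w_k^{(t+1)}=w_k^{(t)}\big[1+\eta\{\varphi(F)-\varphi(s_{k,t})\}\big].$$

The last update preserves the sum of the weights. The weights do not depend on $\alpha$.

## 5 Theoretical Guarantees

We first give the oracle inequality, then its statistical and computational limits. Proofs are in Appendix A.

### 5.1 Past-conditional coverage

For PWL and its variants, let
$$\mathrm{err}_t(S)=\sup_{\alpha\in(0,1)}\max\{\mathrm{cov}_t,\mathrm{dis}_t(S)\}.$$

**Theorem 5.1.** *There are absolute constants $C,c>0$ such that the following holds for every panel law, feedback mechanism, cohort $S$, rate $\pi\in(0,1]$ and horizon $T$. With $K=\frac1m\sum_{k\in S}\log\frac1{m\omega_k}$, Algorithm 1 satisfies*
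$$\sum_{t=1}^T\mathbb E\big(\mathrm{err}_t(S)-\varepsilon\big)_+\le C\left[\frac K{\pi\varepsilon}+\frac L\varepsilon+\sum_{t=1}^T\big(\mathbb E\Delta_t(S)+\Gamma_t\big)+\frac T{\sqrt m}e^{-cm\varepsilon^2}\right].$$

The first two terms are the costs of learning from the target and from the peers. Only the first is divided by $\pi$. Uniform $\omega$ gives $K=\log(N/m)$, and a good prior, for example one built from feature similarity, lowers it.

The bound holds for all cohorts at once, and so it also competes with fixed weightings. Indeed, if $\max_kw_k\le1/m$, the $m$ peers with the smallest cumulative expected discrepancies have an average no larger than the $w$-weighted average. This is consistent with non-identifiability: PWL competes with the best mismatch without estimating it.

Suppose $\omega$ is uniform, $\Delta_t(S)=\Gamma_t=0$ and $m\ge\log(eT)/(c\varepsilon^2)$. Markov's inequality then gives
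$$\mathbb E\,\#\{t\le T:\mathrm{err}_t(S)>2\varepsilon\}\le\frac{C'L}{\pi\varepsilon^2}.\tag{3}$$
The count includes unrevealed rounds, and the score law may change arbitrarily from one round to the next.

The cohort may also change. After round $t$, replace every wealth and weight $\lambda$ by $(t\lambda+\lambda^0)/(t+1)$, where $\lambda^0$ is its initial value. Theorem 5.1 then holds on every subinterval of $[1,T]$, with $\log(T+1)$ added to $K$ and $L$.

### 5.2 The minimax rate

Fix $N,m,T,\pi$ and $\Delta,\Gamma\ge0$. Let $\mathcal P$ consist of all pairs of a law and a cohort $S$ of size $m$ with $\Delta_t(S)\le\Delta$ and $\Gamma_t\le\Gamma$ for all $t\le T$.

**Theorem 5.2.** *Fix $\alpha\in(0,1)$ and let $N\ge2m$. Up to constants depending only on $\alpha$, both*
$$\inf_{\text{weighted procedures}}\ \sup_{\mathcal P}\ \frac1T\sum_{t=1}^T\mathbb E\,\mathrm{cov}_t\qquad\text{and}\qquad\inf_{\text{all procedures}}\ \sup_{\mathcal P}\ \frac1T\sum_{t=1}^T\mathbb E\,\mathrm{dis}_t(S)$$
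*are equal to*
$$\min\left\{1,\ \Delta+\Gamma+\frac1{\sqrt m}+\sqrt{\frac{\log(eN/m)}{\pi T}}\right\}.$$
*PWL attains both, with uniform $\omega$ and $\varepsilon=\min\{1,\sqrt{L/(\pi T)}\}$.*

The tuning uses neither $\Delta$ nor $\Gamma$. Replacing $L$ by $\log(eN)$, in the tuning and in the rate, removes the need to know $m$.

When $\Delta=0$, the oracle's coverage error is at most $1/(m+1)$. The term $m^{-1/2}$ is therefore a price of not knowing the cohort, and no amount of feedback removes it.

The rate also bears on the worst-covered units, the focus of the experiments of Tu and Giesecke (2026). Suppose the units form $J\le N/20$ unknown classes within which swap discrepancies vanish. At least 90% of the units lie in classes of size at least $N/(10J)$. Under MCAR feedback, each of them can be served with average error $O(\sqrt{J/N}+\sqrt{\log(eJ)/(\pi T)})$.

### 5.3 Polynomial-time procedures

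A polynomial-time procedure may compare scores and read their binary digits at unit cost. It must decide membership in $C_t$ in time polynomial in $N$ and $T$. Only the placebo stage of PWL is exponential, and Appendix A.3 replaces it by pairwise updates.

**Theorem 5.3.** *Given $T$ and $\varepsilon\in(0,1]$, there is a polynomial-time weighted procedure such that, for every law, $S$ and $\pi$,*
$$\sum_{t=1}^T\mathbb E(\mathrm{err}_t(S)-\varepsilon)_+\le C\left[\frac L{\pi\varepsilon}+\sum_{t=1}^T\Gamma_t+\frac{\log^3(eN)}\varepsilon\Big(\sqrt T+\frac Tm+\sum_{t=1}^T\mathbb E\Delta_t(S)\Big)\right].$$

For $\Delta=\Gamma=0$, this attains the minimax rate whenever $\pi T\log^3(eN)\le\min\{\sqrt T,m\}$.

Now let $\mathcal Q_T$ consist of the pairs with $N\le T^2$, full feedback, $|S|\ge\sqrt T$ and $\Delta_t(S)=0$ for all $t$. On this class, the expected number of rounds with error above a fixed tolerance is $O(\log T)$ by (3). In polynomial time it is $O(\sqrt T\log^3T)$ by Theorem 5.3.

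The *planted clique conjecture* states that, for each $\gamma\in(0,1/2)$, no randomized polynomial-time test distinguishes, with vanishing error, the graph $G(M,1/2)$ from the same graph with a uniformly random clique of size $\lceil M^{1/2-\gamma}\rceil$ added.

**Theorem 5.4.** *Assume the planted clique conjecture. Fix $\alpha\in(0,1)$, $\zeta\in(0,1/2)$ and $0<\varepsilon\le\alpha(1-\alpha)/20$. No polynomial-time weighted procedure satisfies*
$$\sup_{\mathcal Q_T}\mathbb E\,\#\{t\le T:\mathrm{cov}_t>\varepsilon\}\le T^{1/2-\zeta}\quad\text{for all large }T.$$
*No polynomial-time procedure of any kind satisfies this with $\mathrm{dis}_t(S)$ in place of $\mathrm{cov}_t$.*

**Scope.** Theorem 5.4 determines the polynomial-time exponent for the number of inaccurate rounds. It does not determine the best polynomial-time rate for the average error. Our constants are large, and we report no experiments. If no cohort is close to the target, the upper bounds are uninformative, although level adaptation can still give long-run average coverage.

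## A Proofs

**Probability conventions.** Conditional probabilities are regular. We write $\tau=1-\alpha$ and omit $t$ when the round is fixed. For a fixed cohort, let
$$G=\frac1m\sum_{k\in S}\delta_{s_k},\qquad \Delta_\Sigma=\sum_{t\le T}\mathbb E\Delta_t(S).$$

### A.1 Past-conditional coverage

The first lemma reduces the problem to tracking $G$.

**Lemma A.1.** *For $\mathcal F_{t-1}$-measurable weights $w$,*
$$\mathrm{err}_t(S)\le\mathbb E\big[\|F_w-G\|\,\big|\,\mathcal F_{t-1}\big]+2/m+\Delta_t(S).$$

*Proof.* Fix $\alpha$ and put $e=\|F_w-G\|$. A miss is the event $F_w(y-)\ge\tau$. After exchanging the target with peer $k$, it becomes
$$F_w(s_k-)+w_k\mathbf 1\{y<s_k\}\ge\tau.$$
This holds if $s_k>\hat q$ and fails if $s_k<\hat q$. So the fraction of $k\in S$ whose exchange gives a miss lies between $1-G(\hat q)$ and $1-G(\hat q-)$.

We have $G(\hat q)\ge\tau-e$ and $G(\hat q-)\le\tau+e$, and these two values of $G$ differ by at most $1/m$. Both are therefore within $e+1/m$ of $\tau$. The same holds for the oracle threshold with $e=0$.

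After an exchange, the two procedures can disagree only if $s_k$ lies in the closed interval between their original thresholds. That interval has $G$-mass at most $e+2/m$. Finally, exchanging $k$ changes the conditional probability of any event by at most $d_{k,t}$. Average over $k\in S$. ∎

Call $\varphi$ a *best response* to $(F,g,\rho)$ if
$$\varphi(F)-\varphi(g)-\rho|\varphi|_1=(\|F-g\|-\rho)_+.$$

**Lemma A.2.** *In $\mathrm{Bet}(\rho)$, each $\varphi_h$ is a best response to $(F,g_h,\rho)$, and no outcome increases the total wealth.*

*Proof.* The objective in (2) is continuous and convex–concave on compact convex sets, so a saddle point exists. The maximization separates over $h$, which gives the first claim.

Given an outcome $z$, let $z'$ be the smallest point of $V_t$ that is at least $z$, or $\max V_t$ if there is none. Then $\varphi_h(z)=\varphi_h(z')$ for all $h$. Comparing $F$ with $\delta_{z'}$ in (2) gives $\sum_h\lambda_h\{\varphi_h(F)-\varphi_h(z)\}\le0$. ∎

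**Lemma A.3.** *Suppose wealths start at $\lambda_h^0$, are multiplied by factors $1+x_{h,i}$ with $|x_{h,i}|\le1/2$, and end with total at most one. For every nonempty set $\mathcal H$ of experts,*
$$\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\sum_i(x_{h,i}-x_{h,i}^2)\le\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\log\frac1{|\mathcal H|\lambda_h^0}.$$

*Proof.* Use $\log(1+x)\ge x-x^2$. By Jensen's inequality, the final wealths satisfy $\sum_{h\in\mathcal H}\log(|\mathcal H|\lambda_h)\le0$. ∎

Define
$$\mathrm{gain}(\varphi,F,G')=\varphi(F)-\varphi(G')-\eta|\varphi|_1.$$
Every update in Algorithm 1 has $x=\eta\{\varphi(F)-\varphi(z)\}$. Since $x^2\le\eta^2|\varphi|_1$, we have $x-x^2\ge\eta\,\mathrm{gain}(\varphi,F,\delta_z)$.

**Lemma A.4.** *Let $a\ge0$ and let $\varphi$ be a best response to $(F,g,a+2\eta)$. For every distribution $G'$,*
$$(\|F-G\|-2a-2\eta)_+\le\mathrm{gain}(\varphi,F,G')+2(\|g-G\|-a)_++(\|G'-G\|-\eta)_+.$$

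*Proof.* Put $r=(\|g-G\|-a)_+$ and $r'=(\|G'-G\|-\eta)_+$. The left side is at most
$$(\|F-g\|-a-2\eta)_++r=\varphi(F)-\varphi(g)-(a+2\eta)|\varphi|_1+r.$$
Now use $\varphi(G')-\varphi(g)\le(a+\eta)|\varphi|_1+r+r'$. ∎

The next two lemmas concern the random roles. Let $G^A$ and $G^H$ be the empirical laws of the scores in $S\cap A$ and $S\cap H$. For empty sets, take $G^A=\delta_0$ and $G^H=\delta_y$. For $Q\in\{A,B,H\}$, put
$$\nu^Q=\sum_{k\in S}\Big(\mathbf 1\{k\in Q\}-\frac13\Big)\delta_{s_k},\qquad \xi=\frac6m\max_Q\sup_u\big|\nu^Q((-\infty,u])\big|.$$

**Lemma A.5.** *We have $\|G^A-G\|\le\xi$, $\|G^H-G\|\le\xi$ and $\xi\ge2/m$. If $\xi\le1$, then $|S\cap B|\ge m/6$. Moreover, $\mathbb E\xi^2\le C/m$ and*
$$\psi:=\mathbb E(\xi-\eta)_+\le Cm^{-1/2}e^{-m\eta^2/18}.$$

*Proof.* For $Q\in\{A,H\}$, including the empty case,
$$G^Q-G=\frac3m\big(\nu^Q-\nu^Q(\mathbb R)G^Q\big).\tag{4}$$
This gives the first two bounds. The lowest cohort score gives a partial sum of magnitude at least $1/3$, so $\xi\ge2/m$. Also $|S\cap B|=m/3+\nu^B(\mathbb R)\ge m/3-m\xi/6$.

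Given the scores, Hoeffding's (1963) maximal inequality yields $\mathbb P(\xi\ge x)\le6e^{-mx^2/18}$. Integrate this tail. ∎

**Lemma A.6.** *Let $f$ be a function with $\sup f-\inf f\le1$, determined by $\mathcal F_{t-1}$, the roles and the scores in $A\cup B$. Then*
$$|\mathbb E[f(y)-f(G^H)]|\le\mathbb E\Delta_t(S).$$
*If $f$ also does not depend on $s_j$, then*
$$|\mathbb E[f(s_j)-f(G^H)]|\le\mathbb E[d_{j,t}+\Delta_t(S)].$$

*Proof.* Condition on $\mathcal F_{t-1}$ and the roles, so that the scores have law $P_t$. If $f$ does not depend on $s_k$, then $f(y)-f(s_k)$ lies in $[-1,1]$ and changes sign when $k$ is exchanged with the target. Its mean is therefore at most $d_{k,t}$ in magnitude.

Average over $k\in S\cap H$. By symmetry of the roles, each $k\in S$ receives expected weight at most $1/m$. This proves the first claim. For the second, also apply the same bound with $k=j$. ∎

**Proof of Theorem 5.1.** Define
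$$\mathcal E_1=\sum_t\mathbb E\,\frac1m\sum_{j\in S\cap B_t}(\|F_{j,t}-G_t\|-4\eta)_+,$$
$$\mathcal E_2=\sum_t\mathbb E(\|\tilde F_t-G_t\|-10\eta)_+,\qquad \mathcal E_3=\sum_t\mathbb E(\|F_{w^{(t)},t}-G_t\|-22\eta)_+.$$

*Placebo stage.* Let $\varphi_{j,t}$ be the test of expert $S$ at placebo $j$. This expert forecasts $G^A$ and has initial wealth at least $e^{-2mL}$. Lemmas A.2 and A.3 give, pathwise,
$$\frac1m\sum_t\sum_{j\in S\cap B_t}\mathrm{gain}(\varphi_{j,t},F_{j,t},\delta_{s_{j,t}})\le\frac{2L}\eta.$$
Lemma A.4 with $a=\eta$ and Lemma A.5 give
$$(\|F_{j,t}-G_t\|-4\eta)_+\le\mathrm{gain}(\varphi_{j,t},F_{j,t},G_t^H)+3(\xi_t-\eta)_+.$$
Among the current scores, $\mathbf 1\{j\in B_t\}\varphi_{j,t}$ depends only on reference scores and earlier placebos. Lemma A.6 lets us replace $G_t^H$ by $\delta_{s_{j,t}}$ in expectation. Hence
$$\mathcal E_1\le2L/\eta+2\Delta_\Sigma+3T\psi.\tag{5}$$

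*Target stage.* Let $\varphi'_{j,t}$ be the test of expert $j$, and put
$$W_t=\frac1m\sum_{j\in S\cap B_t}\mathrm{gain}(\varphi'_{j,t},\tilde F_t,\delta_{y_t}).$$
Lemma A.3 gives $\sum_tR_tW_t\le K/\eta$. The variable $W_t$ is determined by the past, the scores and the roles, so $\mathbb E[R_tW_t]=\mathbb E[p_tW_t]$. Since $|W_t|\le2$,
$$\sum_t\mathbb EW_t\le\frac K{\pi\eta}+2\sum_t\Gamma_t.$$
For each $j\in S\cap B_t$, apply Lemma A.4 with $a=4\eta$, $g=F_{j,t}$ and $G'=G_t^H$. Summing and using Lemma A.6 gives
$$\sum_t\mathbb E\Big[\frac{|S\cap B_t|}m(\|\tilde F_t-G_t\|-10\eta)_+\Big]\le\sum_t\mathbb EW_t+\Delta_\Sigma+2\mathcal E_1+T\psi.$$
The prefactor is at least $1/6$ unless $\xi_t>1$, an event of probability at most $2\psi$. Therefore
$$\mathcal E_2\le\frac{6K}{\pi\eta}+12\sum_t\Gamma_t+6\Delta_\Sigma+12\mathcal E_1+8T\psi.\tag{6}$$

*Weight stage.* The test in step 4 is a best response to $(F_{w^{(t)},t},\tilde F_t,12\eta)$. Treat the weights as wealths and apply Lemma A.3 with $\mathcal H=S$. The gains against $G_t$ sum to at most $L/\eta$. Lemma A.4 with $a=10\eta$ and $G'=G_t$ gives
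$$\mathcal E_3\le L/\eta+2\mathcal E_2.\tag{7}$$

*Conclusion.* Lemma A.1, conditional Jensen and $(2/m-\eta)_+\le\psi$ give
$$\sum_t\mathbb E(\mathrm{err}_t(S)-24\eta)_+\le\mathcal E_3+\Delta_\Sigma+T\psi.\tag{8}$$
Combine (5)–(8) with Lemma A.5. ∎

For changing cohorts, mixing keeps each total wealth at most one. A wealth at the start of round $r$ is at least $\lambda^0/r$, and mixing over rounds $r,\dots,r'$ costs at most a factor $(r'+1)/r$. So Lemma A.3 holds on that interval with $\log(T+1)$ added to its right side. Every other step concerns a single round.

### A.2 The minimax rate

The upper bounds in Theorem 5.2 follow from Theorem 5.1. For the lower bounds, covariates are constant and responses equal scores in $[0,1]$. Constants may now depend on $\alpha$. For $|\theta|\le1/2$, let
$$\Phi_\theta(u)=u+\theta u(1-u).$$
This distribution has density at least $1/2$, and $\Phi_\theta(1-\Phi_\theta)\le\frac32u(1-u)$.

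The next lemma integrates a version of an inequality of Moore and Shannon (1956).

**Lemma A.7.** *Let $q$ be a weighted quantile, with fixed weights and level, of independent scores with laws in this family. Clip $q$ to $[0,1]$ and put $\mu=\mathbb Eq$ and $v=\mathbb E[q(1-q)]$. Then $v\ge\mu(1-\mu)/4$. In particular, either $|\mu-\tau|\ge\alpha\tau/2$ or $v\ge\alpha\tau/8$.*

*Proof.* The case of constant $q\in\{0,1\}$ is immediate. Otherwise let $h(u)=\mathbb P(q\le u)$. The event $q\le u$ is an increasing function of the independent bits $\mathbf 1\{s_k\le u\}$. Let $I_k(u)$ be the probability that bit $k$ is pivotal. Then $h'=\sum_k\Phi'_{\theta_k}I_k$, and the Efron–Stein inequality gives
$$h(1-h)\le\sum_k\Phi_{\theta_k}(1-\Phi_{\theta_k})I_k\le3u(1-u)h'.$$
For an independent copy $q'$,
$$\operatorname{Var}q\le\tfrac12\mathbb E|q-q'|=\int_0^1h(1-h)\le3v.$$
Since $\mu(1-\mu)=\operatorname{Var}q+v$, the first claim follows. The second uses $\mu(1-\mu)\ge\alpha\tau-|\mu-\tau|$. ∎

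**Lemma A.8.** *Consider two instances whose laws on $\mathcal F_{t-1}$ are within total variation $1/2$. Suppose their round-$t$ scores are independent of each other and of the past, have laws in the family above, and have the same peer laws in both instances. Let $\theta\in[0,1/2]$.*

*(a) If the targets have laws $\Phi_\theta$ and $\Phi_{-\theta}$, the two values of $\mathbb E\,\mathrm{cov}_t$ sum to at least $c\theta$ for every weighted procedure.*

*(b) If the two cohorts are disjoint, of size $m$, and have laws $\Phi_\theta$ and $\Phi_{-\theta}$, the two values of $\mathbb E\,\mathrm{dis}_t$ sum to at least $c(\theta+m^{-1/2})$ for every procedure.*

*Proof.* It suffices to prove the bounds for each fixed past. We then integrate against the minimum of the two laws of the past, which has mass at least $1/2$.

(a) The two coverage probabilities are $\mu\pm\theta v$. Their errors sum to at least $2\max\{|\mu-\tau|,\theta v\}$. Apply Lemma A.7.

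(b) Let $q_\pm$ be the oracle thresholds. Both target densities are at least $1/2$, so the triangle inequality for symmetric differences bounds the sum below by $\frac12\mathbb E|q_--q_+|$.

The variables $Z_\pm=\Phi_{\pm\theta}(q_\pm)$ are independent $\mathrm{Beta}(r,m+1-r)$, with $r=\lceil\tau m\rceil$. They satisfy
$$q_--q_+\ge Z_--Z_++\tfrac23\theta Z_-(1-Z_-).$$
Taking means gives $\mathbb E|q_--q_+|\ge c\theta$, because $\mathbb E[Z_-(1-Z_-)]\ge\alpha\tau/6$. By Stirling's formula the beta density is at most $C\sqrt m$. Taking positive parts therefore gives $\mathbb E|q_--q_+|\ge c/\sqrt m$. ∎

**Proof of Theorem 5.2.** Each construction below gives an average lower bound over a family of instances, at every round. The largest of the bounds is a constant fraction of the claimed rate. Unless stated otherwise, scores are independent, unspecified peers are uniform, and feedback is MCAR at rate $\pi$.

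*Feedback.* Let $d=\lfloor\log_2(N/m)\rfloor\ge cL$. Take disjoint cohorts $S_\sigma$ indexed by $\sigma\in\{\pm1\}^d$, and let $i(t)$ cycle through $[d]$. At round $t$, members of $S_\sigma$ have law $\Phi_{\theta\sigma_{i(t)}}$, where
$$\theta=\min\big\{1/2,\sqrt{d/(6\pi T)}\big\}.$$
In instance $\sigma$, the cohort is $S_\sigma$ and the target has the same law as its members.

Pair the instances that differ only in coordinate $i(t)$. Their target laws differ on at most $T/d$ earlier rounds, and $\chi^2(\Phi_\theta\|\Phi_{-\theta})\le8\theta^2/3$. The Kullback–Leibler divergence between their pasts is at most $8\pi T\theta^2/(3d)\le1/2$. By Pinsker's inequality, Lemma A.8 applies. It gives the feedback term for both criteria, and the term $m^{-1/2}$ for disagreement.

*Selection bias.* Put $\theta=\min\{\Gamma,1\}/2$, and give disjoint cohorts $S_\pm$ the laws $\Phi_{\pm\theta}$. In instance $\pm$, the cohort is $S_\pm$ and the target has law $\Phi_{\pm\theta}$. Reveal it with probability $\pi(1-\theta)/\Phi'_{\pm\theta}(y_t)$. Then $\Gamma_t\le2\theta$, and the observed data have the same law in both instances. Apply both parts of Lemma A.8.

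*Mismatch.* Put $\theta=\min\{\Delta,1\}/2$ and define $S_\pm$ as before. Give the target law $\Phi_{\sigma_t\theta}$, for a fixed $\sigma\in\{\pm1\}^T$. Both cohorts have mismatch at most $2d_{\mathrm{TV}}(\Phi_\theta,\Phi_{-\theta})=\theta$. For coverage, average over $\sigma$ and apply Lemma A.8(a) to pairs differing only in $\sigma_t$. For disagreement, fix $\sigma$ and apply Lemma A.8(b) to $S_+$ and $S_-$.

*The term $m^{-1/2}$ for coverage.* An instance now specifies $S$ and, for every round, the scores outside $S\cup\{N+1\}$ and the unordered set of scores inside it. In each round, that set is assigned to $S\cup\{N+1\}$ by an independent uniform permutation. Thus $\Delta_t(S)=0$.

Draw the instance by taking $S$ uniform among sets of size $m$ and all values i.i.d. uniform. Under this mixture, all scores are i.i.d. uniform and independent of $S$. Fix the past. If the threshold is infinite, the error is at least $\min\{\alpha,\tau\}$, so suppose it is finite.

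The coverage indicator $f$ is a function of the ranks of the $N+1$ scores. Let $p$ be its conditional mean given the instance. We must bound $\mathbb E|p-\tau|$ below. This quantity is at least $|\mu-\tau|$, so by Lemma A.7 we may assume $v\ge\alpha\tau/8$.

Call the $\lfloor(N+1)/2\rfloor$ smallest scores *low*. They form a fraction $b\in[1/3,1/2]$ of the scores. Let $I$ indicate that the target is low, and let $X$ count the low scores in $S\cup\{N+1\}$. Put $g=\operatorname{sign}(X-\mathbb EX)$, which is determined by the instance. Given the ranks, the law of $X$ depends only on $I$. Hence
$$2\,\mathbb E|p-\tau|\ge\operatorname{Cov}(p,g)=\operatorname{Cov}(f,g)=\frac{\operatorname{Cov}(f,I)\operatorname{Cov}(I,g)}{\operatorname{Var}I}.\tag{9}$$

Exchanging the target with the next higher peer cannot increase $f$. So $\mathbb E[f\mid\text{target rank}]$ is a nonnegative combination of the steps $\mathbf 1\{\text{rank}\le k\}$. With $a=k/(N+1)$, such a step has covariance
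$$\min(a,b)\,(1-\max(a,b))\ge a(1-a)/3$$
with $I$, and covariance at most $a(1-a)/2$ with $-y$. Since $\mathbb E[y\mid\text{ranks}]$ depends only on the target rank,
$$\operatorname{Cov}(f,I)\ge\tfrac23\operatorname{Cov}(f,-y)=v/3.$$

Next, $\mathbb E[I\mid X]=X/(m+1)$, so $\operatorname{Cov}(I,g)=\mathbb E|X-\mathbb EX|/(m+1)$. The variable $X$ is hypergeometric, with variance
$$(m+1)b(1-b)\frac{N-m}N\ge\frac{m+1}9.$$
Its fourth central moment is $O(m^2)$, by Hoeffding's inequality for sampling without replacement. Hölder's inequality gives $\mathbb E|X-\mathbb EX|\ge c\sqrt m$. Substituting in (9) yields $\mathbb E|p-\tau|\ge c/\sqrt m$. ∎

### A.3 Polynomial-time procedures

**Proof of Theorem 5.3.** Take $\omega$ uniform and change only the placebo stage.

*The new stage.* The points of $V_t\setminus\{\max V_t\}$ divide $\mathbb R$ into at most $N+1$ cells, closed on the right. Put $D=\lceil\log_2(N+1)\rceil$. For $l=0,\dots,D-1$, let $\mathcal I_l$ be the partition formed by merging consecutive groups of $2^l$ cells. Define
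$$\langle\nu,\nu'\rangle=\frac1{2D}\sum_l\sum_{I\in\mathcal I_l}\nu(I)\nu'(I),$$
with seminorm $|\cdot|_2$. Distributions, and differences of two distributions, have seminorm at most one.

Maintain wealths $\lambda_{jk}$, initially $1/N$. For $j\in B_t$, let $F_j$ be the $\lambda_{j\cdot}$-weighted empirical law of the reference scores, or $\delta_0$ if there are none. For $k\in A_t$, multiply $\lambda_{jk}$ by
$$1+\frac1{2\sqrt T}\langle\delta_{s_k}-F_j,\ \delta_{s_j}-F_j\rangle.$$
This preserves $\sum_k\lambda_{jk}$.

In all three stages, round each wealth down after every round, with relative error at most $1/(2T)$, and normalize the weights when they are used. This keeps bit lengths polynomial and adds at most one to the right side of Lemma A.3.

*Analysis.* Put $Z_j=\frac3m\sum_{k\in S\cap A}(\delta_{s_k}-F_j)$. Lemma A.3 gives, for every $j$,
$$\sum_t\mathbf 1\{j\in B_t\}\langle Z_j,\delta_{s_j}-F_j\rangle\le8L\sqrt T.\tag{10}$$

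Let $\xi_*$ be the maximum of
$$\Big|\sum_{k\in J}(\mathbf 1\{k\in Q\}-1/3)\Big|\Big/\sqrt{m|J|}$$
over $Q\in\{A,H\}$ and nonempty sets $J$ of cohort members that are consecutive in score order. Hoeffding's inequality and a union bound give $\mathbb E\xi_*^2\le C\log(eN)/m$. Summing over the cells of each partition gives $|\nu^Q|_2\le m\xi_*$, and also $|\nu^Q(\mathbb R)|\le m\xi_*$.

We have
$$Z_j=G-F_j+\frac3m\big(\nu^A-\nu^A(\mathbb R)F_j\big).$$
Together with (4), this shows that $Z_j$ and $G^H-F_j$ are both within $6\xi_*$ of $G-F_j$. Hence
$$\langle Z_j,G^H-F_j\rangle\ge\tfrac12|G-F_j|_2^2-108\xi_*^2.$$
Lemma A.6 applies to $f(z)=\mathbf 1\{j\in B\}\langle Z_j,\delta_z\rangle/3$. With (10), it gives
$$\sum_t\mathbb E\,\frac1m\sum_{j\in S\cap B_t}|G-F_j|_2^2\le C\Big(L\sqrt T+\frac{T\log(eN)}m+\Delta_\Sigma\Big).$$

Every proper initial segment of cells is a union of at most $D$ blocks from different partitions. Both $F_j$ and $G^A$ are supported on $V_t$. Cauchy–Schwarz and Lemma A.5 therefore give
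$$\|F_j-G\|\le\sqrt2D|F_j-G|_2+2\xi.$$
Using $(x-a)_+\le x^2/(4a)$, we obtain
$$\mathcal E_1\le\frac{C\log^3(eN)}\eta\Big(\sqrt T+\frac Tm+\Delta_\Sigma\Big),\qquad \psi\le\frac C{m\eta}.$$
The new forecasts do not use held-out scores, so (6)–(8) still apply, with $K+1=L$ in place of $K$. ∎

**Proof of Theorem 5.4.** Suppose a procedure of either kind exists. Put $\gamma=\zeta/6$. We construct a test for a clique of size $\lceil M^{1/2-\gamma}\rceil$. Let
$$T=\lceil M^{1-4\gamma}\rceil,\quad n=\lceil\log^2M\rceil,\quad N=\Big\lfloor\frac M{2(n+1)}\Big\rfloor,\quad \kappa=TM^{-1/2-\gamma},\quad c_0=\frac{\alpha\tau}{20}.$$
For large $M$ we have $N\le T^2$. Also $T^{1/2-\zeta}=o(\kappa)$.

*The test.* Choose disjoint vertex sets: $T$ columns, $n$ groups of $N$ peers, and $N$ candidate targets. Give a non-column vertex $k$ the score
$$s_{k,t}=\tfrac12\big(\mathbf 1\{k\text{ is adjacent to column }t\}+U_{k,t}\big).$$
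The $U_{k,t}$ are independent uniforms, whose digits are sampled as needed.

For each candidate target, run the procedure separately on each peer group, with full feedback and independent randomness. At round $t$, each run casts the vote $\mathbf 1\{Z\in C_t\}$, using a fresh $Z$ uniform on $[1/2,1]$. Let $\hat J$ be the set of columns whose average vote exceeds $\tau-2c_0$.

Declare a clique if, for some candidate, $|\hat J|\ge\kappa/4$ and at least $\sqrt T$ non-column vertices are each adjacent to at least three quarters of $\hat J$. This test runs in polynomial time.

*No clique.* Put $a=\lceil\sqrt T\rceil$. A declaration requires an $a\times b$ submatrix of density at least $3/4$, with $b\ge\kappa/4$. By Hoeffding's inequality, this has probability at most
$$\sum_{b\ge\kappa/4}M^{a+b}e^{-ab/8}\to0.$$

*Planted clique.* With probability tending to one, the candidate set and every peer group contain at least $\sqrt T$ clique vertices, and the set $J$ of clique columns has size at least $\kappa/2$. Condition on such a clique and take a candidate in it.

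All scores are now independent. Scores of clique vertices are uniform on $[1/2,1]$ in rounds $t\in J$, and every other score is uniform on $[0,1]$. Each run therefore faces an instance of $\mathcal Q_T$, whose cohort is the set of its clique peers.

Consider a run whose error at round $t$ is at most $\varepsilon\le c_0$. This event is determined by the past. If $t\in J$, the conditional mean of its vote equals its conditional coverage, which is at least $\tau-c_0-o(1)$ under either criterion.

If $t\notin J$, the conditional mean is at most $\tau-3c_0$ for large $M$. To see this, note that $\mathbb P(Z\le q)=(2q-1)_+\le q^2$ for $q\in[0,1]$.

- Under the coverage criterion, $|\mu-\tau|\le c_0$. Lemma A.7 bounds the mean by $\mu-v\le\tau+c_0-(\alpha\tau-c_0)/4\le\tau-3c_0$.
- Under the disagreement criterion, $Z$ has density at most two. If $q^S$ is the oracle threshold, the mean is at most $\mathbb E[(q^S)^2]+2c_0=\tau^2+2c_0+o(1)$.

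Call a round *spoiled* if more than a fraction $c_0/4$ of the runs have error above $\varepsilon$. The expected number of spoiled rounds is at most $4T^{1/2-\zeta}/c_0$.

Given the joint past of all runs, their votes are independent, because they use disjoint current scores and independent draws. On an unspoiled round, the mean of the average vote lies on the correct side of $\tau-2c_0$ by at least $c_0/2$. Hoeffding's inequality gives
$$\mathbb E|\hat J\triangle J|\le4T^{1/2-\zeta}/c_0+Te^{-nc_0^2/2}=o(\kappa).$$
So $|\hat J\triangle J|\le|J|/5$ with probability tending to one. On that event $|\hat J|\ge\kappa/4$, and every clique peer is adjacent to at least four fifths of $\hat J$. The test declares a clique, which contradicts the conjecture. ∎
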